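\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\fS}{\mathbf{f}_S}
\newcommand{\AS}{\mathbf{A}_S}

\title{\Large A Short Proof of the Exact Reconstruction of Extended Exponential Sums from their Fourier Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

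\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We give a short proof of the theorem of Derevianko and Plonka on the recovery of an extended exponential sum of order $N$ from its Fourier coefficients on $[0,P]$. As in their theorem, the data are exact and include the coefficients whose indices belong to $P$-periodic frequencies of the sum. The proof consists of an integration by parts and a count of zeros. It needs neither explicit Fourier coefficients nor matrix factorizations, and it treats simple, multiple and periodic frequencies alike. It shows that $2N$ such coefficients determine the sum among all sums of order at most $N$, and that for $2N+1$ or more the modified AAA algorithm stops after exactly $N$ steps. Here, as in the original proof, the algorithm stops when its linearized residual vanishes, that is, its error test skips quotients $0/0$. An example shows that the original bound of $N+1$ steps can fail if such quotients count as errors.\\
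\textbf{Keywords:} extended exponential sums, Fourier coefficients, rational interpolation, AAA algorithm, Loewner matrix.\\
\textbf{AMS classification:} 41A20, 42A16, 65D15, 94A12.
\end{abstract}

\section{Introduction}

In \cite{DP}, Derevianko and Plonka developed a method to reconstruct \emph{extended exponential sums}
\begin{equation}\label{y}
y(t)=\sum_{j=1}^{M}\Big(\sum_{m=0}^{n_j}\gamma_{j,m}\,t^m\Big)\ee^{2\pi\lambda_jt},
\qquad \gamma_{j,m}\in\cc,\quad \gamma_{j,n_j}\neq0,
\end{equation}
with pairwise distinct $\lambda_j\in\cc$, from finitely many of the Fourier coefficients
\[
c_k(y):=\frac1P\int_0^P y(t)\,\ee^{-2\pi\ii kt/P}\,\mathrm{d}t,\qquad k\in\zz,
\]
where $P>0$ is fixed. The method fits a rational function to these numbers by a modification of the AAA algorithm \cite{AAA}. The purpose of this paper is a simpler proof that the method is exact.

We begin with the objects involved. The \emph{order} of $y$ is $N:=\sum_{j=1}^M(1+n_j)$, and $\mathcal{Y}_N$ is the set of all sums of order at most $N$, including the empty sum $0$. We put
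\[
C_j:=-\ii\lambda_jP,\qquad \Sigma:=\{C_1,\dots,C_M\}\cap\zz,\qquad M_2:=\#\Sigma .
\]
Thus $\Sigma$ records the terms whose exponential factor is $P$-periodic. The data are the values $c_k(y)$ for $k$ in a set $\Gamma\subset\zz$ of $L$ indices, and the unknown set $\Sigma$ is assumed to lie in $\Gamma$. The main result of \cite{DP} has two parts, Theorems 5.4 and 5.8 there.
\begin{itemize}
\item[(A)] Let $\Sigma=\emptyset$ and $L\ge2N+1$. Then $2N$ of the data determine $y$. The modified AAA algorithm stops after $N$ steps, with $N+1$ interpolation points, and returns a rational function $r$ with $r(k)=c_k(y)$ on $\zz$.
\item[(B)] Let $\emptyset\neq\Sigma\subset\Gamma$ and $L\ge2N+2$. Then $y$ can be uniquely recovered from the data. The algorithm stops after at most $N+1$ steps and returns a rational function $r$ of type $(N-M_2-1,N-M_2)$ with $r(k)=c_k(y)$ on $\zz\setminus\Sigma$.
\end{itemize}

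The proof in \cite{DP} computes the Fourier coefficients of $t^m\ee^{2\pi\lambda t}$, rearranges them into partial fractions, and inverts two families of triangular systems. It then studies the rank of a Loewner matrix by a Cauchy factorization and, for periodic terms, by deleting rows and columns. These rank arguments are given for $n_1=\dots=n_M=0$, following \cite{PPD}, and the general case is treated by analogy. The Cauchy factorization is also used in the later paper \cite{DH}. For discrete Fourier data and simple frequencies, \cite{ESPIRA} obtains the exact rank and number of steps, also for periodic terms, from Fiedler's relation between Hankel and Loewner matrices \cite{Fiedler}; see \cite{DPR} for cosine sums. In case (A) one could instead appeal to the rank theorem of Antoulas and Anderson \cite{AA}, once the exact degree of $r$ has been established.

We replace all these steps by one property of $q(z):=\prod_{j}(z-C_j)^{n_j+1}$. For every polynomial $b$,
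\begin{equation}\label{idea}
\big(b(k)\,c_k(y)\big)_{k\in\zz}\ \text{is a polynomial sequence}
\quad\Longleftrightarrow\quad q\ \text{divides}\ b .
\end{equation}
In particular, $q(k)c_k(y)=p(k)$ for a polynomial $p$ and \emph{all} integers $k$. Periodic terms become exceptional only when this identity is divided by $q(k)$, so we work with the pair $(p,q)$ and do not cancel common factors. This gives (A) and (B) together in Theorem \ref{main}. It also lowers the bounds in (B) to $2N+1$ coefficients and $N$ steps.

One point of interpretation is needed for (B). The error test of the algorithm can meet a quotient $0/0$, for which \cite{DP} gives no rule. We skip such quotients. The test is then equivalent to the linear condition from which termination is inferred in \cite{DP}. If $0/0$ counts as an error instead, then (A) is unaffected and steps $N$ and $N+1$ in (B) still produce $r$, but the claim that the test is passed by step $N+1$ is false; see Section \ref{sec:test}.

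The ingredients of the proof are classical. That the boundary terms of a differential equation contribute a polynomial to a finite Fourier transform is used in system identification \cite{PS}. Batenkov \cite{Bat} similarly recovers an annihilating operator from power moments and then finds the coefficients from a linear system. The count of zeros in Lemma \ref{count} is the usual uniqueness argument of rational interpolation. Absorbing exceptional data into a common factor is the idea of Welch--Berlekamp decoding \cite{WB}; see \cite{GLZ} for rational functions. The description of barycentric weights by values of the denominator is also well known, see \cite{AA,SW}. Our contribution is to observe that \eqref{idea} makes the explicit formulas, the rank computations and the case distinctions unnecessary.

\textbf{Outline.} Section 2 identifies the differential operators with constant coefficients that annihilate $y$. Section 3 states the algorithm and rewrites its stopping test. Sections 4.1 and 4.2 prove \eqref{idea} and the recovery theorem. Section 4.3, which is not needed for the proof, concerns the other reading of the stopping test. Section 5 contains concluding remarks.

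\textbf{Notation.} Polynomials have complex coefficients, and $\deg0=-\infty$. A \emph{polynomial sequence} is the restriction of a polynomial to $\zz$. From Fourier analysis we use only that the Fourier coefficients of a continuous function on $[0,P]$ tend to zero and determine the function.

\section{The Characteristic Polynomial of an Extended Exponential Sum}

Let $D:=\frac{P}{2\pi\ii}\frac{\mathrm d}{\mathrm dt}$. The \emph{characteristic polynomial} of the sum \eqref{y} is
\[
q(z):=\prod_{j=1}^M(z-C_j)^{n_j+1}.
\]
It is monic of degree $N$, and $q=1$ for the empty sum. We include the proof of the following standard fact.

\begin{lemma}\label{ann}
A polynomial $b$ satisfies $b(D)y=0$ on $[0,P]$ if and only if $q$ divides $b$.
\end{lemma}

\begin{proof}
For a polynomial $g\ne0$ and $C\in\cc$ we have
\[
(D-C)\big(g(t)\,\ee^{2\pi\lambda_jt}\big)=\big((C_j-C)g(t)+Dg(t)\big)\,\ee^{2\pi\lambda_jt}.
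\]
So $D-C$ preserves the degree of $g$ if $C\neq C_j$, and replaces $g$ by $Dg$ if $C=C_j$. Hence $q(D)y=0$, while for $q_j(z):=q(z)/(z-C_j)$ the function $q_j(D)y$ is a nonzero constant multiple of $\ee^{2\pi\lambda_jt}$. The monic generator of the ideal $\{b: b(D)y=0\text{ on }[0,P]\}$ therefore divides $q$ but no $q_j$, and so equals $q$.
\end{proof}

Taking $b=1$, we see that a nonempty sum cannot vanish on $[0,P]$. Applied to the difference of two sums, this shows that the values of $y$ on $[0,P]$ determine all parameters in \eqref{y}, up to the order of the terms.

\section{The Modified AAA Algorithm for Exact Data}

Let values $f_k$, $k\in\Gamma$, be given. For a set $S\subset\Gamma$ of $J+1$ indices we put
\[
\fS:=(f_s)_{s\in S},\qquad \omega(z):=\prod_{s\in S}(z-s),\qquad
\AS:=\Big(\frac{f_k-f_s}{k-s}\Big)_{k\in\Gamma\setminus S,\ s\in S}.
\]
A weight vector $\bw=(w_s)_{s\in S}$ defines two polynomials of degree at most $J$,
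\[
p_{\bw}(z):=\omega(z)\sum_{s\in S}\frac{w_sf_s}{z-s},\qquad
q_{\bw}(z):=\omega(z)\sum_{s\in S}\frac{w_s}{z-s}.
\]
Their quotient is the barycentric rational function with weights $\bw$. The coefficient of $z^J$ in $p_\bw$ is $\bw^T\fS$.

\begin{algorithm}[{Modified AAA algorithm, \cite[Algorithm 3.1]{DP}}]\label{alg}
Start with a set $S$ of two indices at which $|f_k|$ is largest. Step $J=1,2,\dots$ consists of the following operations.
\begin{enumerate}
\item Take orthonormal eigenvectors $\bv_1,\bv_2$ of $\AS^*\AS$ for its smallest and second smallest eigenvalue, and set
\begin{equation}\label{weights}
\bw:=(\bv_2^T\fS)\,\bv_1-(\bv_1^T\fS)\,\bv_2 .
\end{equation}
If this vector is zero, set $\bw:=\bv_1$. Normalize $\bw$.
\item If $p_\bw(k)/q_\bw(k)=f_k$ for every $k\in\Gamma\setminus S$ at which the quotient is not $0/0$, stop and return $S$, $\bw$ and $r_J:=p_\bw/q_\bw$.
\item Otherwise, add to $S$ an index at which the error $|p_\bw(k)/q_\bw(k)-f_k|\in[0,\infty]$ is largest.
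\end{enumerate}
\end{algorithm}

Since the assertions concern exact recovery, we have set the tolerance to zero and imposed no limit on the number of steps. We have also filled in the two cases that are undefined in \cite{DP}, a zero vector in \eqref{weights} and a quotient $0/0$.

\begin{lemma}\label{bary}
The map $\bw\mapsto q_\bw$ is a linear bijection from $\cc^{J+1}$ onto the polynomials of degree at most $J$, and $w_s=q_\bw(s)/\omega'(s)$. Both the stopping test and the equation $\AS\bw=\mathbf0$ are equivalent to
\begin{equation}\label{lin}
q_\bw(k)\,f_k=p_\bw(k)\qquad\text{for all }k\in\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
For $s\in S$ we have $q_\bw(s)=\omega'(s)w_s$ and $p_\bw(s)=\omega'(s)w_sf_s$. Thus the map is injective, hence bijective, and \eqref{lin} always holds on $S$. For $k\in\Gamma\setminus S$,
\[
q_\bw(k)f_k-p_\bw(k)=\omega(k)\,(\AS\bw)_k,\qquad\omega(k)\ne0,
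\]
and the left side vanishes exactly if $p_\bw(k)/q_\bw(k)$ is $f_k$ or $0/0$.
\end{proof}

\section{Recovery of Extended Exponential Sums}

\subsection{A Polynomial Identity for the Fourier Coefficients}

We first prove \eqref{idea}.

\begin{lemma}\label{key}
For a polynomial $b$, the sequence $(b(k)c_k(y))_{k\in\zz}$ is a polynomial sequence if and only if $q$ divides $b$. In particular, there is a polynomial $p$ with $\deg p<N$ and
\begin{equation}\label{pq}
q(k)\,c_k(y)=p(k)\qquad\text{for all }k\in\zz .
\end{equation}
\end{lemma}

\begin{proof}
For a smooth function $u$, integration by parts gives
\[
c_k(Du)=k\,c_k(u)+\frac{u(P)-u(0)}{2\pi\ii}.
\]
By induction and linearity, $b(k)c_k(y)$ and $c_k(b(D)y)$ differ by a polynomial sequence. The sequence $c_k(b(D)y)$ tends to zero, so it is a polynomial sequence exactly if it vanishes, that is, if $b(D)y=0$ on $[0,P]$. By Lemma \ref{ann} this means that $q$ divides $b$. The choice $b=q$ gives \eqref{pq}, and $c_k(y)\to0$ gives $\deg p<N$.
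\end{proof}

Next we pass from $\zz$ to the finite set $\Gamma$.

\begin{lemma}\label{count}
Let $\Sigma\subset\Gamma$ and $L=\#\Gamma$. Let $a,b$ be polynomials with $b(k)c_k(y)=a(k)$ for $k\in\Gamma$ and $\deg(aq-bp)<L$. Then $(a,b)=(hp,hq)$ for some polynomial $h$.
\end{lemma}

\begin{proof}
By \eqref{pq},
\[
(aq-bp)(k)=q(k)\,\big(a(k)-b(k)c_k(y)\big),\qquad k\in\zz .
\]
So $aq-bp$ has $L$ zeros and vanishes identically. The same formula now gives $b(k)c_k(y)=a(k)$ for all integers $k\notin\Sigma$, and on $\Sigma\subset\Gamma$ this holds by assumption. Lemma \ref{key} yields $b=hq$, and then $aq=bp$ yields $a=hp$.
\end{proof}

\subsection{Recovery of Sums with or without $P$-periodic Terms}

\begin{theorem}\label{main}
Let $y$ be a sum \eqref{y} of order $N\ge1$, and let $\Gamma\subset\zz$ be a set of $L$ indices that contains the possibly empty set $\Sigma$. Let $r:=p/q$ with $p$ from \eqref{pq}.
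\begin{enumerate}
\item[\textup{(i)}] We have $r(k)=c_k(y)$ for all $k\in\zz\setminus\Sigma$. In lowest terms, $r$ has a denominator of degree exactly $N-M_2$ and a numerator of smaller degree.
\item[\textup{(ii)}] If $L\ge2N$, then $y$ is the only element of $\mathcal Y_N$ with the coefficients $c_k(y)$, $k\in\Gamma$.
\item[\textup{(iii)}] If $L\ge2N+1$, then Algorithm \ref{alg} with $f_k=c_k(y)$ stops after exactly $N$ steps, with $\#S=N+1$ and $r_N=r$. The returned polynomial $q_\bw$ is a nonzero constant multiple of $q$. In particular, $w_s=0$ if and only if $s\in\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The values of $r$ are given by \eqref{pq}. Write $r=a/b$ in lowest terms, and let $\sigma(z):=\prod_{k\in\Sigma}(z-k)$. By \eqref{pq}, $\sigma$ divides $p$ as well as $q$, so $\deg b\le N-M_2$. On the other hand, $\sigma(k)b(k)c_k(y)=\sigma(k)a(k)$ for all $k\in\zz$. So $q$ divides $\sigma b$ by Lemma \ref{key}, and $\deg b\ge N-M_2$. Finally, $\deg p<\deg q$ implies $\deg a<\deg b$.

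(ii) Let $\tilde y\in\mathcal Y_N$ have the same coefficients on $\Gamma$, and let $(\tilde p,\tilde q)$ be its pair from Lemma \ref{key}. Since $\deg(\tilde pq-\tilde qp)<2N\le L$, Lemma \ref{count} gives $(\tilde p,\tilde q)=(hp,hq)$. Here $h=1$, because $\tilde q$ is monic of degree at most $N$. By \eqref{pq}, $c_k(\tilde y)=c_k(y)$ for $k\notin\Sigma$, and on $\Sigma\subset\Gamma$ this holds by assumption. Hence $\tilde y=y$.

(iii) Let $J\le N$, so that $J+N<L$. By Lemmas \ref{bary} and \ref{count},
\begin{equation}\label{kernel}
\AS\bw=\mathbf0\quad\Longrightarrow\quad(p_\bw,q_\bw)=(hp,hq)\ \text{ for some polynomial }h .
\end{equation}
For $J<N$ this forces $q_\bw=0$ and thus $\bw=\mathbf0$. So the algorithm does not stop before step $N$.

Let $J=N$, and let $\bu$ be the weight vector with $q_\bu=q$. The polynomials $p_\bu$ and $p$ both take the value $q(s)f_s$ at each of the $N+1$ points $s\in S$, so $p_\bu=p$. Hence $\AS\bu=\mathbf0$ by \eqref{pq} and Lemma \ref{bary}, and $\bu^T\fS=0$ because $\deg p<N$. By \eqref{kernel}, $\bu$ spans the kernel of $\AS$, so $\bv_1$ is a multiple of $\bu$. The second term in \eqref{weights} therefore vanishes. The algorithm chooses a nonzero multiple of $\bu$ and stops. The assertion on the weights follows from $u_s=q(s)/\omega'(s)$.
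\end{proof}

Theorem \ref{main} contains (A) and (B). The proof of (iii) did not use the way in which the points of $S$ are selected.

\begin{remark}
For $L\ge2N+1$ and $\Sigma\subset\Gamma$, the theorem recovers all parameters without prior knowledge of $N$. The number of steps is $N$. The zeros of $q_\bw$ are the $C_j$, with multiplicities $n_j+1$, which gives $M$, the $n_j$ and $\lambda_j=\ii C_j/P$. This includes the periodic frequencies, provided that points with zero weight are kept in $S$. The coefficients $\gamma_{j,m}$ then solve the linear system
\[
\sum_{j=1}^M\sum_{m=0}^{n_j}\gamma_{j,m}\;c_k\big(t^m\ee^{2\pi\lambda_jt}\big)=c_k(y),\qquad k\in\Gamma .
\]
Every solution defines an element of $\mathcal Y_N$ with the given data, so the solution is unique by (ii) and Section 2.
\end{remark}

\subsection{The Stopping Test in the Presence of $P$-periodic Terms}\label{sec:test}

For the proof of (B), \cite{DP} refers to the proof of its Theorem 4.4, where termination is inferred from $\AS\bw=\mathbf0$. By Lemma \ref{bary}, this is the test used above. However, \cite[Remark 4.5]{DP} suggests a \emph{strict} test, in which a quotient $0/0$ counts as an error. We describe what changes under this reading, still assuming $\Sigma\subset\Gamma$ and $L\ge2N+1$.

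The strict test implies ours, so it is not passed before step $N$. At step $N$ it is passed exactly if $q$ has no zero in $\Gamma\setminus S$, that is, if $\Sigma\subset S$. Thus (A) holds for either test.

Suppose that the iteration continues to a step $J$ with $N<J<L-N$. Then \eqref{kernel} remains valid. As in the proof of (iii), the weight vectors with denominators $q$ and $zq$ have numerators $p$ and $zp$, so they are two independent vectors in the kernel of $\AS$. Hence $\bv_1$, $\bv_2$ and $\bw$ lie in this kernel. Together with (iii), this shows that
\begin{equation}\label{later}
(p_\bw,q_\bw)=(hp,hq)\ \text{ with }h\neq0,\quad\text{and so}\quad r_J=r,\qquad N\le J<L-N .
\end{equation}
For $L\ge2N+2$, both steps $N$ and $N+1$ therefore produce the function required in (B). The strict test, however, may reject it both times. The following example uses nearly two-valued data, for which AAA is known to produce nearly vanishing weights \cite{TW}.

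\begin{example}
Let $P=1$, let $K$ be a large positive integer, and put
\[
F:=\{-K-1,-K\},\qquad\Sigma:=F\cup\{1,2,3\},\qquad\Gamma:=F\cup\{1,\dots,12\}.
\]
For small $\varepsilon>0$ consider
\[
y(t)=\sum_{k\in\Sigma}\ee^{2\pi\ii kt}+\pi\ii\varepsilon\,\ee^{-2\pi\ii(K+3/2)t},
\qquad c_k(y)=\mathbf 1_\Sigma(k)+\frac{\varepsilon}{k+K+3/2}.
\]
Here $N=6$ and $L=14=2N+2$, and the algorithm starts with $S=F$. We claim that each of the first four steps adds an index outside $\Sigma$.

Let $S=F\cup T$ with $T\subset\{4,\dots,12\}$ and $\#T\le3$, and first set $\varepsilon=0$. The columns of $\AS$ indexed by $F$ vanish in the rows $1,2,3$ and are $O(1/K)$ elsewhere. The columns indexed by $T$ vanish outside these three rows, and in them they form the Cauchy matrix $(1/(k-s))$, which has full column rank and does not depend on $K$. So $\AS^*\AS$ is block diagonal. Fix $K$ so large that, for every $T$, the two eigenvalues of the block $F$ are strictly smaller than all others.

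Then $\bv_1,\bv_2$ span the vectors supported on $F$. In this plane the condition $\bw^T\fS=0$, which the chosen weights always satisfy, defines the line through $(1,-1,0,\dots,0)^T$. For this vector, $p_\bw=q_\bw=-\prod_{s\in T}(z-s)$. Hence the error is $0$ at $k=1,2,3$ and $1$ at all other $k\in\Gamma\setminus S$. Because of the gap between the eigenvalues, the plane, the line and the errors depend continuously on $\varepsilon$ near $0$. As there are only finitely many sets $T$, the claim follows for small $\varepsilon>0$.

At steps $6$ and $7$ the set $S$ has at most eight elements, and at least four of them lie outside $\Sigma$. So $S$ misses one of the five indices $k\in\Sigma$, and by \eqref{later} the quotient at $k$ is $0/0$. Cancelling common factors does not help, since $r(k)=c_k(y)-1$. The strict test thus fails at each of the first $N+1$ steps.
\end{example}

\section{Conclusions}

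The recovery theorem of \cite{DP} follows from the equivalence \eqref{idea} and a count of zeros, with no separate treatment of multiple or periodic frequencies. For exact data with $\Sigma\subset\Gamma$, uniqueness in $\mathcal Y_N$ holds as soon as $L\ge2N$. For $L\ge2N+1$, step $N$ of the modified AAA algorithm yields the full characteristic polynomial of $y$ as its uncancelled denominator. This step is recognized by the vanishing of the linearized residual $\AS\bw$, whereas the strict pointwise test may miss it when periodic terms are present. We have not studied the effect of noise or rounding errors.

\end{document}
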